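# On the Complexity of Designing and Extending Discrete Output Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An output code combines $l$ binary classifiers into a classifier for $k$ classes. Crammer and Singer showed that, under Hamming decoding with random tie breaking, the best one-column code can be found in polynomial time. They asked whether $l$ columns can be found in time of order $2^l$, and whether the best next column can be found efficiently. We show that both answers are negative unless P = NP. We then give quantitative bounds, where the lower bounds assume that detecting an $s$-clique in an $N$-vertex graph takes time $N^{\Omega(s)}$. For constant $l$, the degree of the polynomial needed to design a code is $\Theta(2^l)$. For constant $k$, its degree as a polynomial in $2^l$ and the sample size is $\Theta(k)$, even for finding a code of zero loss. Adding one column to $l$ given columns requires degree at least $1.88^l$ for large $l$. Extension is nevertheless easier than design: we give an algorithm for it of degree $O(2^l/\sqrt l)$.

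## 1 Introduction

A common way to solve a learning problem with many classes is to combine binary classifiers. In the output coding method of Dietterich and Bakiri [7], each class is assigned a row of a binary matrix. An instance receives the class whose row is nearest to the vector of binary predictions.

Crammer and Singer [5] initiated the study of finding the matrix of least empirical loss for given classifiers. They solved the one-column problem in polynomial time and proved that the general problem is NP-complete for two classes. Their hard instances can be solved by examining $4^l$ matrices, so they are compatible with a running time polynomial in $2^l$, $k$ and the sample size $m$. Such a running time would be polynomial for codes of length $O(\log k)$. Crammer and Singer left two questions open: whether their algorithm extends to $l$ columns at a cost of order $2^l$, and whether the next column of a partially built code can be found efficiently.

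Later work on code design includes heuristics [17], integer programs for the distance between rows [10], and experiments on assigning codewords to classes [9]. We know of no previous answer to either question.

In this paper we answer both. In Sec. 3 we generalize the algorithm of [5] by enumerating codes up to a permutation of their rows. This takes at most $\min\{(k+1)^{2^l-1},2^{kl}\}$ polynomial-time steps. We then show that both exponents are optimal up to constant factors, unless clique detection has a sublinear exponent. A code with $l$ columns can detect a clique of size $2^l-1$ (Sec. 3). A code with $k$ rows and logarithmically many columns can detect a clique of size $k-4$ (Sec. 4). The first reduction uses many classes and exploits ties. The second asks only for a code of zero loss.

In Sec. 5 we turn to the next column, and show that it can detect a clique of size $\binom{l}{l/3}$. In Sec. 6 we use the geometry of nearest neighbors in the cube to find the next column in time $k^{O(2^l/\sqrt l)}\mathrm{poly}(m)$.

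All three reductions are unconditional and run in polynomial time. Lower bounds on exponents have traditionally been derived from the Exponential Time Hypothesis [4]. Recent preprints report its refutation (see [1, 3]), and we do not use it.

## 2 Discrete codes

The classifiers are fixed, so an example is a pair $(x,y)$, where the *pattern* $x$ is the vector of $l$ binary predictions and $y\in[k]=\{1,\dots,k\}$ is a label. We write the two symbols as $\pm1$ or as $0,1$, as convenient, and denote Hamming distance by $d$. A sample is an explicit, unweighted list of $m$ examples.

A code is a binary $k\times l$ matrix $M$, and we say that label $r$ *sits at* its row $M_r$. Let $H(x)$ be the set of labels whose rows are nearest to $x$. As in [5], the loss is

$$\epsilon(M)=1-\frac1m\sum_{i=1}^m\frac{[\![y_i\in H(x_i)]\!]}{|H(x_i)|}.$$

The *design problem* is to minimize the loss over all codes. In the *next column problem*, patterns have length $l+1$, the first $l$ columns are given, and we minimize over the last column.

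It is convenient to allow signed weights. A *table* assigns a rational value $a(r,x)$ to each label and pattern. The *score* of a code is

$$V_a(M)=\sum_x\frac1{|H(x)|}\sum_{r\in H(x)}a(r,x).$$

If $a$ counts the examples of a sample, the score is $m(1-\epsilon(M))$.

**Lemma 1** *Let $a$ be a table on $q$ patterns with $|a|\le B$, where $B\ge1$, and let $\theta$ be rational. In time polynomial in $B$ and the input length we can construct a sample and a number $\theta'$ such that, for every code $M$, the sample score is at most $\theta'$ if $V_a(M)\le\theta$, and at least $\theta'+1$ if $V_a(M)\ge\theta+\frac12$.*

**Proof:** Let $B'=\lceil4qB\rceil+1$ and take $\lfloor4q\,a(r,x)\rfloor+B'$ copies of $(x,r)$. A score is a sum of $q$ averages, so the sample score lies between $4qV_a+qB'-q$ and $4qV_a+qB'$. Set $\theta'=4q\theta+qB'$. ■

We reduce from $s$-Clique on a graph $G$ with vertex set $[N]$. This problem is NP-complete, and W[1]-complete with parameter $s$ [6]. We may increase $N$ by adding isolated vertices, and increase $s$ by adding vertices adjacent to all others. Our quantitative bounds use the following assumption.

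**Clique hypothesis.** *There is a $\gamma>0$ such that, for every sufficiently large constant $s$, $s$-Clique cannot be decided in time $O(N^{\gamma s})$.*

By the split-and-list reduction of Williams [18], the hypothesis holds if Max-Cut on general $n$-vertex graphs requires time $2^{\Omega(n)}$. As noted in [1], the subexponential algorithm given there does not cover dense Max-Cut.

## 3 Finding a code with few columns

Let $q=2^l$. Suppose that we know the multiset of rows of $M$, and regard its elements as $k$ slots. The slots nearest to each example are then known, and so is their number. The contribution of putting label $r$ in a given slot is therefore independent of where the other labels go. The best placement is a maximum weight bipartite matching. Trying every multiset gives the following bound, which for $l=1$ corresponds to the enumeration in [5].

**Theorem 2** *The design problem can be solved in time $\binom{k+q-1}{k}\mathrm{poly}(k,l,m)$. The binomial coefficient is at most $\min\{(k+1)^{q-1},q^k\}$.*

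The algorithm guesses $q-1$ multiplicities. We now show that they can encode $q-1$ vertices of a graph.

**Theorem 3** *Given a graph $G$ on $N$ vertices and $l\ge2$ with $2^l\le N$, we can construct in time $N^{O(1)}$ a sample and a threshold such that some $l$-column code has loss below the threshold if and only if $G$ has a clique of size $2^l-1$.*

**Proof:** We first express the clique problem in terms of integer differences. Number the possible rows $0,\dots,q-1$. Let $\psi(v)=v+2Nv^2$ and $D=3N^3$. For $u\ne v$, the number $\psi(u)-\psi(v)$ determines $u-v$ by reduction modulo $2N$. It then determines $u^2-v^2$, and hence $(u,v)$. (This is the standard Sidon set encoding, after Erdős and Turán [8].) For $c>c'$ define

$$E_{cc'}=\begin{cases}\{\psi(v):v\in[N]\}&c'=0,\\ \{\psi(u)-\psi(v):u,v\text{ adjacent}\}&c'>0.\end{cases}$$

A *flow* is an antisymmetric array of integers $f_{cc'}\in[-D,D]$. Its *defect* is the nonnegative integer

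$$\Phi(f)=\sum_{c>c'>c''}(f_{cc'}+f_{c'c''}+f_{c''c})^2+\sum_{c>c'}[\![f_{cc'}\notin E_{cc'}]\!].$$

A clique $v_1,\dots,v_{q-1}$ gives a flow of zero defect, with $f_{c0}=\psi(v_c)$ and $f_{cc'}=\psi(v_c)-\psi(v_{c'})$. Conversely, suppose that the defect is zero. Then $f_{c0}=\psi(v_c)$ for some vertices $v_c$, and the triangles through $0$ give $\psi(v_c)-\psi(v_{c'})=f_{cc'}\in E_{cc'}$. The vertices $v_c$ thus form a clique.

Put $j_c=\sum_{c'}f_{cc'}$, so that $\sum_cj_c=0$. We need the identity

$$\sum_{c>c'>c''}(f_{cc'}+f_{c'c''}+f_{c''c})^2=q\sum_{c>c'}f_{cc'}^2-\sum_cj_c^2, \tag{1}$$

which expresses the Hodge decomposition on a complete graph (cf. [12]). To verify it, expand the left side. Each $f_{cc'}^2$ occurs $q-2$ times. The cross terms of edges meeting at $c$ sum to $\sum_{c'}f_{cc'}^2-j_c^2$.

We now build a table. Let $n=40q^4D^3$, and for $c>c'$ let

$$g_{cc'}(i)=-qi^2-[\![i\notin E_{cc'}]\!].$$

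The increments $b_i=g_{cc'}(i)-g_{cc'}(i-1)$, for $-D<i\le D$, are decreasing and satisfy $|b_i|\le2qD$. There are two kinds of labels.

- Each pair $c>c'$ has $2D$ *mobile* labels, which are allowed at $c$ and $c'$. The label with index $i$ has value $nb_i$ at $c$ and value $0$ at $c'$.
- Each $c$ has $n-(q-1)D$ *fixed* labels, which are allowed only at $c$. One has value $n^3$ there, and the rest have value $0$.

Thus $k=qn$. Wherever a label is not allowed, its value is $-3qkn^3$.

Call a code legal if every label sits where it is allowed. A legal code uses all $q$ rows, so $H(c)$ consists of the labels at $c$, and the score is at least $-qn^3$. An illegal code has score at most $qn^3-3qn^3$. Hence every optimal code is legal.

A legal code defines a flow: $D+f_{cc'}$ of the mobile labels of the pair sit at $c$. Exactly $n+j_c$ labels then sit at $c$. Let $nA_c$ be the total value of the mobile ones. The score is

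$$\sum_c\frac{n^3+nA_c}{n+j_c}=qn^2+\sum_cj_c^2+\sum_cA_c-\sum_c\frac{j_c^3+A_cj_c}{n+j_c}. \tag{2}$$

Since $|j_c|\le qD$ and $|A_c|\le4q^2D^2$, the last sum has absolute value at most $10q^4D^3/n=\frac14$.

Every flow arises from a legal code. Because the increments decrease, the largest value of $\sum_cA_c$ for a given flow is

$$\sum_{c>c'}\big(g_{cc'}(f_{cc'})-g_{cc'}(-D)\big).$$

By Eqs. (1) and (2), the best score with flow $f$ is within $\frac14$ of $C_0-\Phi(f)$, where $C_0=qn^2-\sum_{c>c'}g_{cc'}(-D)$. The optimum is therefore at least $C_0-\frac14$ if the clique exists, and at most $C_0-\frac34$ otherwise. All sizes and values are $N^{O(1)}$, so Lemma 1 completes the proof. ■

## 4 Finding a code for few classes

We next treat the other bound in Theorem 2, namely $q^k$. Note that a code has zero loss exactly when every example is strictly nearest to the row of its own label.

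**Theorem 4** *Given a graph $G$ on $N$ vertices and $2\le s\le N$, we can construct in time $N^{O(1)}$ a sample with $k=s+4$ and $l=O(\log N)$ that admits a code of zero loss if and only if $G$ has a clique of size $s$.*

**Proof:** We use the symbols $\pm1$, and duplicate coordinates as in the reductions of [11, 5]. Let $n=\lceil200\ln(2N^2)\rceil$. Choose

- vectors $e_{i,v}\in\{\pm1\}^n$, for $i\in[s]$ and $v\in[N]$, with pairwise inner products at most $n/10$ in absolute value;
- vectors $a_1,\dots,a_{s+2}\in\{\pm1\}^{40n}$, with pairwise inner products at most $4n$ in absolute value.

By Hoeffding's inequality, each chosen vector excludes at most a $2e^{-n/200}$ fraction of its cube. A greedy search thus finds both families in time $2^{O(n)}=N^{O(1)}$.

A row consists of an *address* of length $80n$ and a *content* of length $2n$. For vertices $v_1,\dots,v_s$, the *intended code* has rows

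$$M_i=(a_i,a_i;\,e_{i,v_i},e_{i,v_i}),\qquad i\in[s],$$

and four reference rows $P,-P,R,-R$, where

$$P=(a_{s+1},a_{s+1};\,1,\dots,1),\qquad R=(a_{s+2},a_{s+2};\,1,\dots,1,-1).$$

We name the reference classes by their intended rows. Let $\Delta_{ij}(x)=d(x,M_j)-d(x,M_i)$. In an intended code, only $R$ and $-R$ have an odd number of negative entries. Hence $\Delta_{ij}$ is odd whenever exactly one of $i,j$ is $\pm R$.

*Comparing two classes.* Let classes $i,j$ have intended addresses $(a,a)$ and $(a',a')$, with $a'\ne-a$. Put $z=(\max(a,a'),\min(a,a'))$, taken coordinatewise. Then

$$\langle z,(b,b)\rangle=\langle a+a',b\rangle\quad\text{for all }b. \tag{3}$$

So $z$ is equidistant from the two addresses, at distance at most $22n$. Its distance from every other intended address is at least $36n$.

Among the coordinates where the two addresses differ, $z$ agrees with each in at least $18n$ places. By flipping at most $3n$ of these, we can make the address contribute any even *offset* in $[-6n,6n]$ to $\Delta_{ij}$. We can also avoid any one prescribed coordinate.

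Every pattern used to compare $i$ and $j$ will have its address within $4n$ of $z$. In any code with the intended addresses, such a pattern is within $28n$ of rows $i$ and $j$, and at least $32n$ from the other rows. Its classification is thus decided by the sign of $\Delta_{ij}$. The sample has three parts.

*Pinning examples.* Let $i\in\{R,-R\}$ and $j\notin\{R,-R\}$. Let $t$ be a coordinate where their intended rows differ, and require $t$ to lie in the address unless $j=\pm P$. Take a pattern $x$ whose content is $n$ ones followed by $n$ minus ones. This content is at distance $n$ from every vector $(b,b)$, so the intended value of $\Delta_{ij}(x)$ is odd and independent of the vertices.

Choose the offset, avoiding $t$, so that this value is $+1$ if $x_t$ agrees with row $i$, and $-1$ otherwise. Flipping coordinate $t$ gives a pattern $x'$ with the opposite value. Add $x$ and $x'$ with their intended labels.

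In any code of zero loss, $\Delta_{ij}$ changes sign between $x$ and $x'$. This forces rows $i$ and $j$ to have their intended entries at $t$. Since the references come in opposite pairs, these examples force all addresses and all four reference rows.

*Vertex examples.* Let $i\in[s]$, and let $b\in\{\pm1\}^{2n}$ not be of the form $(e_{i,v},e_{i,v})$. Add an example with label $i$ and content $-b$ that compares $i$ with $R$. Choose the offset so that

$$\Delta_{iR}=\kappa-d(-b,\text{content of }M_i),\qquad\kappa\in\{2n-1,2n\}.$$

If the content of $M_i$ is $b$, this is at most $0$. In an intended code it is nonnegative and odd, hence positive.

*Edge examples.* Let $i<j\le s$, and let $u,v$ be equal or nonadjacent vertices. Add an example with label $i$ that compares $i$ with $j$. Its content is $(\max(e_{j,v},-e_{i,u}),\min(e_{j,v},-e_{i,u}))$, and its offset $\omega$ is an even integer in $(0.65n,0.9n)$. By Eq. (3), an intended code has

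$$\Delta_{ij}=\omega-\tfrac12\langle e_{j,v}-e_{i,u},\,e_{j,v_j}-e_{i,v_i}\rangle.$$

The inner product is at least $1.8n$ if $(v_i,v_j)=(u,v)$, and at most $1.3n$ otherwise. The example is therefore classified correctly exactly when $(v_i,v_j)\ne(u,v)$.

The whole sample has size $N^{O(1)}$.

$(\Leftarrow)$: The intended code of a clique classifies all three parts correctly.

$(\Rightarrow)$: By the first two parts, a code of zero loss is an intended code. By the third, its vertices form a clique. ■

The degrees of the polynomials in Theorems 3 and 4 are absolute constants. Composing the reductions with a design algorithm gives the following.

**Corollary 5**

**(a)** *Unless P = NP, the existence of a code of zero loss cannot be decided in time $\mathrm{poly}(2^l,k,m)$.*

**(b)** *Unless FPT = W[1], the design problem cannot be solved in time $f(l)\,\mathrm{poly}(k,m)$ or $f(k)\,\mathrm{poly}(2^l,m)$, for any computable $f$.*

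**(c)** *Under the Clique hypothesis, there is a $c>0$ such that the design problem cannot be solved in time $O((k+m)^{c2^l})$ for any sufficiently large constant $l$. Nor can it be solved in time $O((2^l+m)^{ck})$ for any sufficiently large constant $k$, even if we only seek a code of zero loss.*

## 5 Finding the next column of an output code

From now on we use the symbols $0,1$. The first $l$ entries of a row are its *prefix*, and the entry to be chosen is its *bit*. For a prefix $p$, let $w_p$ be the number of labels with prefix $p$ and bit $1$.

Labels can no longer move between distant rows, so the construction of Sec. 3 does not apply. Instead, we let one prefix take part in so many ties that their sizes reveal the counts $w_p$ of all the others.

**Theorem 6** *Let $l=3t$ with $t\ge1$, and let $s=\binom{3t}{t}$. Given a graph $G$ on $N\ge s$ vertices, we can construct in time $N^{O(1)}$ a next column instance with $l$ given columns and $s+1$ distinct prefixes, and a threshold, such that some column has loss below the threshold if and only if $G$ has a clique of size $s$.*

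We first rewrite the clique problem using absolute values. Let $\varphi(u,v)$ be $0$ if $u,v$ are adjacent, and $1$ otherwise.

**Lemma 7** *In time $N^{O(1)}$ we can find rational affine functions $\ell_1,\dots,\ell_J$ on $\mathbb R^s$ and numbers $C,C_0$, with all coefficients bounded by $N^{O(1)}$, such that for every $w\in[N]^s$,*

$$\sum_{i=1}^J|\ell_i(w)|-C\sum_p\frac1{w_p}=C_0-\sum_{p<p'}\varphi(w_p,w_{p'}). \tag{4}$$

**Proof:** For $u,v\in[N]$, let $z=Nu+v$ and $z'=Nu-v$, and put $\mu=2N^5$. Then

$$\frac\mu u+\frac\mu v-\varphi(u,v)=(z^2-\varphi)+z'^2+\Big(\frac\mu u-2N^2u^2\Big)+\Big(\frac\mu v-2v^2\Big).$$

Since $z$ determines $(u,v)$, the four terms on the right are functions of $z$, $z'$, $u$ and $v$ respectively, each on an interval of integers. Each has nonnegative second differences. For the first, this holds because $\varphi\in\{0,1\}$. For the last two, it follows from $2\mu/N^3\ge4N^2$.

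Any such function $g(z)$ is an affine function plus

$$\tfrac12\sum_i\big(g(i-1)-2g(i)+g(i+1)\big)\,|z-i|,$$

where $i$ ranges over the interior points. After adding a large constant, the affine part equals its own absolute value on the interval. Sum over all pairs $p<p'$, and take $C=(s-1)\mu$. ■

**Proof of Theorem 6:** The prefixes are the zero vector, called the *hub*, and the $s$ vectors of weight $2t$, called *sources*. Each prefix $p$ has two special labels $\alpha_p,\beta_p$. Each source has $N-1$ further labels. The hub has $K-1$ further pairs of labels, where $K>J$ is chosen below.

Call a column *regular* if every $\alpha_p$ has bit $1$, every $\beta_p$ has bit $0$, and $w_0=K$. As the regular column varies, the vector $w$ of source counts ranges over $[N]^s$.

Identify vectors with sets. A vector $x$ of weight $t$ is at distance $t$ from the hub and from the sources containing it, and is farther from the other sources. For a regular column, therefore,

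$$y_x\stackrel{\rm def}=\frac1{|H(x,1)|}=\frac1{K+(Aw)_x},\qquad A_{xp}=[\![x\subseteq p]\!].$$

When each source is indexed by its complement, $A$ is the adjacency matrix of the Kneser graph on the $t$-subsets of $[3t]$. Its eigenvalues are $(-1)^i\binom{2t-i}{t-i}$ for $0\le i\le t$ [13]. Hence $A$ is invertible and $\|A^{-1}\|_2\le1$.

Define the affine map $\hat w(y)=A^{-1}(K\mathbf 1-K^2y)$. Since

$$K-K^2y_x=(Aw)_x-\frac{(Aw)_x^2}{K+(Aw)_x}$$

and $(Aw)_x\le N^2$, we have $\|\hat w(y)-w\|_2\le N^5/K$. Choose $K=N^{O(1)}$ so large that

$$\sum_{i=1}^J|\ell_i(\hat w(y))-\ell_i(w)|\le\tfrac14\quad\text{for all }w\in[N]^s.$$

Let $\lambda_i(y)=\ell_i(\hat w(y))$ for $i\le J$, and $\lambda_i=0$ for $J<i<K$.

We now define a table $a$, in which unspecified values are zero. Associate the two labels of the $i$th hub pair with $\lambda_i$ and $-\lambda_i$. A label associated with $b_0+\sum_xb_xy_x$ has value $Kb_0$ at the pattern $(0,1)$, and value $b_x$ at $(x,1)$. In a regular column, it contributes the value of its affine function if its bit is $1$, and nothing otherwise. For each source $p$, the label $\alpha_p$ has value $-C$ at $(p,1)$, and so contributes $-C/w_p$.

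A regular column gives bit $1$ to exactly $K-1$ of the paired labels. For given $w$, it is best to take from each pair a label whose function is nonnegative. The resulting score is

$$\sum_i|\lambda_i(y)|-C\sum_p\frac1{w_p}.$$

By Eq. (4), the best regular score is at least $C_0-\frac14$ if the clique exists, and at most $C_0-\frac34$ otherwise.

It remains to force regularity, which we do with a second table $a'$. For every prefix $p$, give $\alpha_p$ the value $-2k$ at $(p,0)$, and give $\beta_p$ the value $-2k$ at $(p,1)$. Also give $\alpha_0$ the value $-1$ at $(0,1)$, and give $\beta_0$ the value $-1$ at $(0,0)$.

If a special label has the wrong bit, then $V_{a'}\le-2$. Otherwise,

$$V_{a'}=-\frac1{w_0}-\frac1{2K-w_0}.$$

Thus every regular column has $V_{a'}=-2/K$, and every other column scores at least $2/K^3$ less.

Let $U=2^{l+1}\max|a|$, which bounds $|V_a|$. For the table $a+(U+1)K^3a'$, every optimal column is regular, and all regular scores are shifted by the same known amount. Since $2^l\le s^{O(1)}$, all sizes and values are $N^{O(1)}$, and Lemma 1 applies. ■

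Values of $l$ not divisible by $3$ are handled by adding constant coordinates. Since $\binom{3t}{t}=\Theta((27/4)^t/\sqrt t)$ and $(27/4)^{1/3}>1.889$, we obtain the following.

**Corollary 8** *The next column problem is NP-hard even when $l=O(\log k)$, and is W[1]-hard with parameter $l$. Under the Clique hypothesis, it cannot be solved in time $O((k+m)^{1.88^l})$ for any sufficiently large constant $l$.*

## 6 A faster algorithm for the next column

If all the counts $w_p$ are known, then so are the sizes of all ties. Each label then has a known contribution for each of its two bits. Within prefix $p$, we give bit $1$ to the $w_p$ labels that gain most from it, as in [5]. Let $F_p$ be the resulting contribution of these labels and the others with prefix $p$.

With $g$ distinct prefixes, enumerating the counts takes time $(k+1)^g\,\mathrm{poly}(k,l,m)$. By Theorem 6, an exponent linear in $g$ is necessary in general under the Clique hypothesis. However, $g$ can be as large as $2^l$, and we now show that the exponent $2^l$ is never needed.

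**Theorem 9** *For $k\ge2$ and $l\ge1$, the next column problem can be solved in time $k^{O(2^l/\sqrt l)}\,\mathrm{poly}(m)$.*

In Sec. 6.1 we express the problem through variables that interact only within certain Hamming balls. In Sec. 6.2 we show that these balls have small separators.

### 6.1 A local description of the ties

Let $\delta(x)$ be the distance from $x\in\{0,1\}^l$ to the nearest prefix, and define the *levels* $L_t=\{x:\delta(x)=t\}$. Let $c_j(x)$ count the labels with bit $1$ whose prefix is at distance $j$ from $x$. The *state* of $x\in L_t$ is the pair $(c_t(x),c_{t+1}(x))$.

If some label at prefix distance $t$ has bit $h$, then $H(x,h)$ consists of all such labels. Otherwise it consists of all labels at distance $t$, together with those at distance $t+1$ that have bit $h$. The state therefore determines $|H(x,h)|$, and also whether a given label with a given bit belongs to $H(x,h)$. Consequently, $F_p$ depends only on the states of the points $x$ with $d(x,p)\le\delta(x)+1$.

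**Lemma 10** *For $\tau\le t$, the state of $x\in L_t$ is a fixed linear function of the states of the points of $L_\tau$ within distance $2(t-\tau)$ of $x$.*

**Proof:** By induction it suffices to treat $\tau=t-1$. No prefix is closer to $x$ than $t$. Counting over the cube neighbors $z$ of $x$ thus gives

$$t\,c_t(x)=\sum_{z\sim x}c_{t-1}(z),\qquad(t+1)\,c_{t+1}(x)=\sum_{z\sim x}c_t(z).$$

Only neighbors in $L_{t-1}$ contribute to the first sum. Only neighbors in $L_{t-1}\cup L_t$ contribute to the second. For those in $L_t$, apply the first identity once more. ■

We can therefore discard most levels. Keep $L_0$, and for each $0\le i\le\lfloor\log_2l\rfloor$, keep a level $L_{t_i}$ of least cardinality with $2^i\le t_i<2^{i+1}$. Let $Z$ be the union of the kept levels, and give $z\in Z$ the radius $\rho(z)=10\delta(z)+4$. Minimality implies $\sum_it_i|L_{t_i}|\le2\cdot2^l$, and hence

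$$\sum_{z\in Z}(\rho(z)+1)\le25\cdot2^l. \tag{5}$$

Let $\Gamma$ be the graph on $Z$ in which two points are adjacent if their balls of these radii intersect.

Introduce a variable in $\{0,\dots,k\}^2$ for the state of each $z\in Z$, subject to two kinds of constraints.

- At a prefix, the first component is at most the number of labels with that prefix. The second is the sum of the first components at the neighboring prefixes.
- At any other point of $Z$, the state equals the function of the preceding kept level given by Lemma 10.

The feasible assignments correspond exactly to the possible vectors of counts $(w_p)$.

For $x\in L_t$, compute its state from the highest kept level $\tau\le t$. By the choice of levels, $t\le4\tau+1$. If $F_p$ uses the state of $x$, then every variable $z$ used to compute that state satisfies

$$d(z,p)\le2(t-\tau)+t+1\le10\tau+4=\rho(z).$$

The variables of $F_p$ thus form a clique in $\Gamma$. The same holds for each constraint, since consecutive kept levels $\tau<t$ also satisfy $t\le4\tau+1$. We set $F_p=-\infty$ on any local assignment for which it is undefined. Our task is to maximize $\sum_pF_p$ subject to the constraints.

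### 6.2 Separating the balls

Separators of ball systems and of Voronoi diagrams are familiar tools in low dimension [15, 14]. In the cube, we obtain one from random halfspaces.

**Lemma 11** *For every $W\subseteq Z$, there is a set of $O(2^l/\sqrt l)$ vertices whose deletion leaves at most $|W|/2$ points of $W$ in each component of $\Gamma$.*

**Proof:** We may assume that $l$ is large. We may also assume that $|W|\ge2^l/\sqrt l$, since otherwise we can delete $W$.

Choose six independent uniform points $o$ of the cube. Delete $z$ if $|d(z,o)-l/2|\le\rho(z)$ for at least one of them. The distance $d(z,o)$ takes each value with probability at most $1/\sqrt l$. By Eq. (5), the expected number of deletions is at most $300\cdot2^l/\sqrt l$. The probability of exceeding twice this bound is at most $\frac12$.

By the triangle inequality, adjacent surviving vertices have their distances to each $o$ strictly on the same side of $l/2$. The same is then true throughout a component.

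Suppose that $d(z,z')\ge l/3$. For one point $o$, write

$$d(z,o)-l/2=X+Y,\qquad d(z',o)-l/2=X-Y.$$

Here $X$ and $Y$ are independent centered binomials, coming from the coordinates where $z,z'$ agree and differ respectively. The two quantities have the same strict sign exactly when $|X|>|Y|$. Since $\operatorname{Var}X\le2\operatorname{Var}Y$ and $\operatorname{Var}Y\ge l/12$, the central limit theorem bounds this probability uniformly by

$$\tfrac2\pi\arctan\sqrt2+o(1)<\tfrac23.$$

A ball of radius $l/3$ has at most $2^{0.92l}$ points. The expected number of ordered pairs of $W$ that share a component is therefore at most

$$(2/3)^6|W|^2+2^{0.92l}|W|\le|W|^2/10.$$

A component containing more than half of $W$ supplies more than $|W|^2/4$ pairs, so it occurs with probability at most $0.4$. The two failure probabilities sum to less than $1$. ■

**Proof of Theorem 9:** We use two standard facts. First, suppose that every vertex subset of a graph has a balanced separator of size at most $\sigma$, in the sense of Lemma 11. Then a tree decomposition of width $O(\sigma)$ can be found in time $2^{O(\sigma)}$ times a polynomial [16, 6]. Second, suppose that the variables have domains of size $b$, and that every objective term and constraint is supported on a clique. Then dynamic programming over this decomposition finds the optimum in time $b^{O(\sigma)}$ times a polynomial [2].

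Apply these facts to $\Gamma$, with $\sigma=O(2^l/\sqrt l)$ and $b=(k+1)^2$. Each term can be evaluated in time $\mathrm{poly}(2^l,k,m)$, and factors polynomial in $2^l$ and $k$ are absorbed by $k^{O(2^l/\sqrt l)}$. The optimal assignment gives the counts $w_p$, and sorting within each prefix gives the column. ■

## 7 Conclusions and future research

We have determined how far the one-column algorithm of Crammer and Singer can be extended. Unless P = NP, neither designing nor extending a code is possible in time polynomial in $2^l$, $k$ and $m$. Under the Clique hypothesis, enumerating multisets of rows has the optimal exponent, up to a constant factor, both for a constant number of columns and for a constant number of classes.

Two gaps remain. Our matching bounds do not cover the range in which $k$ and $2^l$ are comparable. For the next column, the optimal exponent lies between $1.88^l$, under the Clique hypothesis, and $O(2^l/\sqrt l)$. We do not know its growth rate. Our lower bounds also concern exact minimization, and it would be interesting to know which of them persist when a constant excess loss is allowed.

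## References

[1] A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

[2] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

[3] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[4] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72, 2006.

[5] K. Crammer and Y. Singer. On the learnability and design of output codes for multiclass problems. In *COLT*, 2000. Journal version in *Machine Learning*, 47, 2002.

[6] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[7] T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2, 1995.

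[8] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 1941.

[9] I. Evron et al. The role of codeword-to-class assignments in error-correcting codes: an empirical study. arXiv:2302.05334, 2023.

[10] S. Gupta and S. Amin. Scalable design of error-correcting output codes using discrete optimization with graph coloring. In *NeurIPS*, 2022.

[11] K.-U. Höffgen and H.-U. Simon. Robust trainability of single neurons. In *COLT*, 1992.

[12] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127, 2011.

[13] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

[14] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.

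[15] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44, 1997.

[16] N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63, 1995.

[17] O. Pujol, P. Radeva, and J. Vitrià. Discriminant ECOC: a heuristic method for application dependent design of error correcting output codes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28, 2006.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
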